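# Attainable accuracy of the multishift CGLS method for general nonnegative shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized normal equations

$$(A^TA+\sigma I)x^\sigma=A^Tb$$

can be solved for many shifts in one run of the multishift CGLS method of van den Eshof and Sleijpen. Their main error bound covers $\sigma=0$, contains an unknown growth factor, and presupposes convergence. We analyze the same algorithm, with all its rounding errors, for every $\sigma\ge0$ for which the system is nonsingular. Let $\kappa$ be the square root of the condition number of $A^TA+\sigma I$, and let $\varepsilon$ bound the relative errors of the basic operations, without underflow or overflow. Suppose that a simple stopping test with tolerance $\theta$ is first passed in step $k$, and that $(k+1)\varepsilon/\theta$ and $\theta\kappa$ are below an absolute constant. Then the error obeys the perturbation bound for relative changes of order $\theta$ in $A$ and $b$. For $\sigma>0$, the matrix $A$ may be rank deficient. If $\varepsilon\kappa^2\log(1/\varepsilon)$ is small, a suitable tolerance is certain to be met in $O(\kappa\log(1/\theta))$ steps. For positive shifts we also bound the error of later iterates. The proofs rest on a quadratic form whose discriminant the computed recurrences almost conserve.

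**Key words:** Tikhonov regularization, shifted systems, CGLS, rounding errors, attainable accuracy

## 1 Introduction

Tikhonov regularization and lattice quantum chromodynamics both lead to systems

$$(A^TA+\sigma I)x^\sigma=A^Tb \tag{1}$$

with one real $m\times n$ matrix $A\neq0$ and many shifts $\sigma\ge0$. These systems share their Krylov subspaces, so a single conjugate gradient process can serve them all [6, 11]. Such a multishift method has a *Lanczos part*, which is independent of the shifts, and an *inversion part*, which forms the iterates.

Van den Eshof and Sleijpen [5] observed that earlier implementations can lose accuracy in proportion to the square of the condition number. They proposed an implementation that performs well in experiments. Their main result, recalled in Proposition 2.1, is a first-order error bound for $\sigma=0$ with an exact inversion part. It contains a growth factor $\Theta_k$ that is assumed to be moderate, and it assumes that the recursive residual converges. They also treat the limit $\sigma\to\infty$, and they leave general shifts open.

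Here we treat general shifts. Let $\lambda$ be the smallest eigenvalue of $A^TA$, assume $\mu=\lambda+\sigma>0$, and put

$$\kappa=\Big(\frac{\|A\|^2+\sigma}{\mu}\Big)^{1/2},\qquad K=(A^TA+\sigma I)^{-1}A^T,\qquad z^\sigma=b-Ax^\sigma,\qquad s=\|b\|+\|A\|\|x^\sigma\|.$$

All norms are Euclidean. Suppose that the stopping test of Section 7.2, with tolerance $\theta$, is first passed in step $k$. If $(k+1)\varepsilon/\theta$ and $\theta\kappa$ are below an absolute constant, we prove that the computed iterate satisfies

$$\|x^\sigma-\hat x_k\|\le C\theta E,\qquad E=\|K\|s+\frac{\|A\|}{\mu}\big(\|z^\sigma\|+\theta s\big), \tag{2}$$

with an absolute constant $C$. Apart from its term in $\theta^2$, this is the usual perturbation bound for (1); compare [12] and [5, (36)]. The tolerance can be as small as a constant times $\varepsilon$ times the number of steps allowed. Only the conditioning of the shifted problem enters the hypotheses. We also give a backward error bound for $m\ge n$, a bound on the number of steps when $\varepsilon\kappa^2\log(1/\varepsilon)$ is small, and, for $\sigma>0$, a bound for the iterates that follow step $k$.

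The residual gap analyses of Greenbaum [9] and of Björck, Elfving and Strakoš [2] concern a single system, and they also depend on the size of the iterates and on the convergence of a recursive residual. Bake, Carson and Ma [1] removed the convergence assumption for preconditioned CG on one positive definite system, with bounds quadratic in $k$. Sinha [17] gives a precision that suffices for CG to reach a prescribed backward error within $n$ steps. The finite precision theory of the standard Lanczos method [3, 8, 14] does accommodate shifts. Applied to (1), these CG and Lanczos results involve the condition number $\kappa^2$ of the normal equations, even for a zero residual. We know of no earlier bound of the form (2) for a multishift method.

Section 2 recalls the algorithm and the result of [5]. Section 3 writes the shifted iterates in terms of positive weights. Section 4 studies the computed Lanczos part, and Section 5 follows its errors into the shifted problems. Section 6 deals with the inversion part. The main theorems are in Section 7.

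## 2 The multishift CGLS method

The method is Algorithm 2 of [5]. It starts from

$$z_0=b,\quad r_0=p_0=\tilde p_0=A^Tb,\quad \phi_0=\|r_0\|^2,\quad x_0=0,\quad t_0=\sigma,\quad\gamma_0=1.$$

For $j=0,1,\dots$ its Lanczos part consists of the CGLS recurrences [10]

$$
\begin{aligned}
&c_j=Ap_j,&&\alpha_j=\phi_j/\|c_j\|^2,&&z_{j+1}=z_j-\alpha_jc_j,&&r_{j+1}=A^Tz_{j+1},\\
&\phi_{j+1}=\|r_{j+1}\|^2,&&\beta_j=\phi_{j+1}/\phi_j,&&p_{j+1}=r_{j+1}+\beta_jp_j.
\end{aligned}
$$

Its inversion part, carried out for each shift, is

$$
\begin{aligned}
&\ell_j=1+\alpha_jt_j,\qquad t_{j+1}=\sigma+(\beta_j/\ell_j)t_j,\qquad\gamma_{j+1}=\gamma_j\ell_j,\\
&x_{j+1}=x_j+(\alpha_j/\gamma_{j+1})\tilde p_j,\qquad\tilde p_{j+1}=r_{j+1}+(\beta_j/\ell_j)\tilde p_j.
\end{aligned}
$$

We assume that there is no underflow or overflow, and that a number $\varepsilon$ has the following properties.

- Every scalar operation and every computed squared norm has relative error at most $\varepsilon$.
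- A computed product $Aw$ or $A^Tw$ has error at most $\varepsilon\|A\|\|w\|$.

Thus $\varepsilon$ is the unit roundoff $\varepsilon_{\rm M}$ times a factor that depends on how products and norms are evaluated.

From now on, the symbols of the Lanczos part denote *computed* quantities. The symbols $\ell_j,t_j,\gamma_j,\tilde p_j,x_j$ denote the *exact* output of the inversion part for the computed $\alpha_j,\phi_j,r_j$, with the exact quotient $\beta_j=\phi_{j+1}/\phi_j$. The values actually computed are $\hat\ell_j,\hat t_j,\hat\gamma_j,\hat p_j,\hat x_j$.

**Proposition 2.1 (van den Eshof and Sleijpen [5, Lemma 5.3]).** *Let $\sigma=0$, write $x=x^0$ and $z=z^0$, and let products with $A$ have errors at most $c\,\varepsilon_{\rm M}\|A\|\|w\|$. If*

$$\|z_k-z\|\le d\,\varepsilon_{\rm M}\|A\|\|x\|, \tag{3}$$

*then, with an exact inversion part,*

$$\|x-x_k\|\le\varepsilon_{\rm M}\Big(\kappa\big(d+5k+k^{3/2}(c+5)\Theta_k\big)+5k^{3/2}\Theta_k\Big)\|x\|+5k\varepsilon_{\rm M}\kappa\frac{\|z\|}{\|A\|}+O(\varepsilon_{\rm M}^2).$$

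*Here $\Theta_k\|x\|$ is the norm of the solution of the tridiagonal system generated by the computed coefficients.*

We write $a\lesssim a'$ if $a\le Ca'$ with an absolute constant $C$, and $a\asymp a'$ if this holds in both directions. The symbol $c_*$ denotes a sufficiently small positive absolute constant. No implied constant depends on $c_*$, which is reduced finitely many times in the proofs.

The singular value decomposition shows that $AK$ and $KA$ are symmetric with spectra in $[0,1]$, and that

$$\|A\|\|K\|\le\|A\|/\sqrt\mu\le\kappa,\qquad\sigma\|K\|\le\|A\|.$$

We also use $\sigma x^\sigma=A^Tz^\sigma$.

## 3 A formulation with positive weights

Put

$$\psi_j=\sqrt{\phi_j},\qquad\tau_j=\alpha_j\phi_j,\qquad\pi_j=\sum_{i\le j}\frac1{\phi_i},\qquad\rho_j=\frac{\psi_j}{\gamma_j}.$$

In exact arithmetic, $\rho_j$ is the residual norm of (1). Fix $k$ and suppose that $\phi_j,\alpha_j>0$ for $j<k$. Define weights by

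$$Y_k=0,\qquad g_{-1}=1,\qquad Y_j=Y_{j+1}+\tau_jg_j,\qquad g_{j-1}=g_j+\sigma Y_j/\phi_j\qquad(0\le j<k). \tag{4}$$

They are obtained by running the recurrences backward from a positive $g_{k-1}$ and normalizing. So $g_j$ and $Y_j$ are positive for $j<k$, and both sequences are nonincreasing. We set

$$y_j=Y_j/\phi_j,\qquad W_j=1-g_j=\sigma\sum_{i\le j}y_i,\qquad a^{(k)}=(Y_j/\psi_j)_{0\le j<k}.$$

A superscript $(k)$ shows the dependence on $k$ when necessary, and vectors are padded with zeros.

The symmetric tridiagonal matrix $T_k$ of the Lanczos part is given by

$$a^TT_ka=\sum_{j<k}\frac{(\psi_ja_j-\psi_{j+1}a_{j+1})^2}{\tau_j},\qquad a=(a_0,\dots,a_{k-1})^T,\quad a_k=0. \tag{5}$$

It is positive definite, whatever rounding errors have been made.

The next lemma is pure algebra and holds for arbitrary vectors $r_j$. Related representations of the shifted iterates in exact arithmetic are studied in [7].

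**Lemma 3.1.**

(a) *We have $g_{k-1}=1/\gamma_k$ and $Y_i=\gamma_i\sum_{j=i}^{k-1}\tau_j/(\gamma_j\gamma_{j+1})$. In particular, $y_i^{(k)}$ is nondecreasing in $k$.*

(b) *We have $x_k=\sum_{i<k}y_ir_i$, and $\sum_{i\le j}y_ir_i=x_j+y_j\tilde p_j$ for $j<k$.*

(c) *We have $(T_k+\sigma I)a^{(k)}=\psi_0e_1$. For $j<k$, the vector $a^{(j)}$ is the $j$th exact CG iterate for this system, and its residual is $\rho_je_{j+1}$.*

*Proof.* With $\nu_j=\gamma_jt_j/\phi_j$ and $\nu_{-1}=0$, the inversion part gives

$$\nu_j=\nu_{j-1}+\sigma\gamma_j/\phi_j,\qquad\gamma_{j+1}=\gamma_j+\tau_j\nu_j.$$

Together with (4), this yields

$$\gamma_jg_{j-1}+\nu_{j-1}Y_j=\gamma_jg_j+\nu_jY_j=\gamma_{j+1}g_j+\nu_jY_{j+1}.$$

The common value is $\gamma_0g_{-1}=1$. Hence $\gamma_kg_{k-1}=1$ and $\gamma_{j+1}Y_j-\gamma_jY_{j+1}=\tau_j$, which gives (a).

By induction, $\gamma_j\tilde p_j/\phi_j=\sum_{i\le j}\gamma_ir_i/\phi_i$. Insert this in the update of $x_j$ and use (a) to obtain the first formula in (b). The second follows because $Y_i^{(k)}-Y_i^{(j)}=\gamma_iY_j^{(k)}/\gamma_j$ for $i\le j$.

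By (4) and (5), the component of $T_ka^{(k)}$ with index $i$ is $\psi_i(g_i-g_{i-1})$ for $i\ge1$, and $\psi_0g_0$ for $i=0$. This proves the equation in (c). The same calculation gives the residual of $a^{(j)}$. That residual is orthogonal to the $j$th Krylov subspace, which is spanned by $e_1,\dots,e_j$. □

## 4 The Lanczos part in computer arithmetic

### 4.1 Perturbed recurrences

With $q_j=p_j/\phi_j$ and $q_{-1}=0$, the Lanczos part takes the symmetric form

$$q_j=q_{j-1}+\frac{A^Tz_j+f_j}{\phi_j},\qquad z_{j+1}=z_j-\tau_jAq_j+h_j. \tag{6}$$

Here $f_j=f_j^r+f_j^p$, where $f_j^r=r_j-A^Tz_j$ and $f_j^p=p_j-r_j-\phi_jq_{j-1}$. The error model gives

$$\|f_j^r\|\le\varepsilon\|A\|\|z_j\|,\quad\|f_j^p\|\lesssim\varepsilon(\psi_j+\phi_j\|q_{j-1}\|),\quad\|h_j\|\lesssim\varepsilon(\|z_j\|+\|A\|\tau_j\|q_j\|). \tag{7}$$

It also gives $\psi_j\lesssim\|A\|\|z_j\|$ and

$$\big|\|A^Tz_j\|-\psi_j\big|\lesssim\varepsilon\|A\|\|z_j\|,\qquad\big|\sqrt{\tau_j}\|Aq_j\|-1\big|\lesssim\varepsilon\|A\|\sqrt{\tau_j}\|q_j\|. \tag{8}$$

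We call $(z_j,q_{j-1})$ a *pair of the first kind* and $(z_j,q_j)$ a *pair of the second kind*. The two updates in (6) are the *$q$-step* and the *$z$-step*. They lead alternately from one kind of pair to the other. Their *defects* are

$$\delta_j^q=\max\Big\{\frac{\|f_j\|}{\psi_j},\ \Big|\frac{\|A^Tz_j\|^2}{\phi_j}-1\Big|\Big\},\qquad\delta_j^z=\max\Big\{\frac{\|h_j\|}{\sqrt{\tau_j}},\ \big|\tau_j\|Aq_j\|^2-1\big|\Big\}.$$

We write $\delta_j=\delta_j^q+\delta_j^z$ and $\Delta_j=\sum_{i<j}\delta_i$.

### 4.2 An almost conserved quantity

For a pair $(z,q)$, define

$$\mathsf P=z^TAKz,\qquad\mathsf S=\sigma q^TKAq,\qquad\mathsf M=z^TAKAq,\qquad\mathsf B=2\mathsf M\pm1,\qquad\Lambda=\sqrt{\mathsf B^2+4\mathsf P\mathsf S}.$$

The plus sign belongs to pairs of the first kind. Note that $\mathsf P,\mathsf S\ge0$.

In exact arithmetic $\Lambda=1$. This corresponds to a classical identity between neighboring entries of the resolvent of a Jacobi matrix; see [19]. The following lemma shows that the identity does not depend on global orthogonality.

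**Lemma 4.1.** *Suppose that the defects of the steps leading to $(z,q)$ have sum $\Delta\le1/100$. Then $|\Lambda-1|\le7\Delta$ for every shift with $\mu>0$. Moreover, $z^TAq$ lies within $3\Delta$ of $0$ for a pair of the first kind, and within $3\Delta$ of $1$ for a pair of the second kind.*

*Proof.* Consider one step, with defect $\delta$. At first omit $f_j$ or $h_j$, and mark the resulting values by $+$.

For a $q$-step, put $\tau'=\sigma/\phi_j$ and $1+e=\|A^Tz_j\|^2/\phi_j$. Since $KAA^T=A^T-\sigma K$,

$$\mathsf M^+=\mathsf M+1+e-\tau'\mathsf P,\qquad\mathsf S^+=\mathsf S+\tau'(\mathsf M+\mathsf M^+).$$

For a $z$-step, put $\tau=\tau_j$ and $1+e=\tau\|Aq_j\|^2$. Since $A^TAKA=A^TA-\sigma KA$,

$$\mathsf M^+=\mathsf M-1-e+\tau\mathsf S,\qquad\mathsf P^+=\mathsf P-\tau(\mathsf M+\mathsf M^+).$$

The complete step therefore splits into three stages.

(i) $\mathsf B$ changes by $e$ in a $q$-step and by $-e$ in a $z$-step.

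(ii) The triple $(\mathsf P,\mathsf B,\mathsf S)$ is replaced, respectively, by

$$(\mathsf P,\ \mathsf B-2\tau'\mathsf P,\ \mathsf S+\tau'\mathsf B-\tau'^2\mathsf P)\quad\text{or}\quad(\mathsf P-\tau\mathsf B-\tau^2\mathsf S,\ \mathsf B+2\tau\mathsf S,\ \mathsf S). \tag{9}$$

(iii) The change in (i) is repeated, and $f_j$ or $h_j$ is included.

Stage (ii) preserves $\mathsf B^2+4\mathsf P\mathsf S$. Including $f_j$ changes $\sqrt{\mathsf S}$ by at most $\delta\sqrt{\tau'}$, and $\tau'\mathsf P\le1+\delta$. Including $h_j$ changes $\sqrt{\mathsf P}$ by at most $\delta\sqrt\tau$, and $\tau\mathsf S\le1+\delta$. In both cases, each of $\sqrt{\mathsf P\mathsf S}$, $\mathsf M$ and $z^TAq$ changes by at most $\delta\sqrt{1+\delta}$.

Now $\Lambda$ is the length of the vector $(\mathsf B,2\sqrt{\mathsf P\mathsf S})$. So it changes by at most $2\delta+4\delta\sqrt{1+\delta}\le7\delta$ in the complete step. The change in $z^TAq$ differs from $1$, respectively $-1$, by at most $3\delta$. At $(z_0,q_{-1})$ we have $\Lambda=1$ and $z^TAq=0$. □

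The following observation will be used several times.

**Lemma 4.2.** *Suppose that $w$ is turned into $w'$ by finitely many moves of two types. A move of the first type lowers the squared norm by an amount $m_i\ge0$. A move of the second type adds a vector of norm at most $n_i$. Then*

$$\Big|\|w\|-\big(\|w'\|^2+\textstyle\sum m_i\big)^{1/2}\Big|\le\sum n_i.$$

*Proof.* Add the $m_i$ encountered so far to the current squared norm, and take the square root. Moves of the first type preserve this number, and moves of the second type change it by at most $n_i$. □

Let $\Pi$ be the orthogonal projector onto the range of $A$.

**Lemma 4.3.** *As long as the sum of the defects is at most $1/100$, every pair satisfies*

$$\|A^Tz\|\|Aq\|\le2\|A\|,\qquad\sqrt\lambda\,\|\Pi z\|\|q\|\le2. \tag{10}$$

*The vectors generated up to that point satisfy*

$$\|q_j\|^2\asymp\pi_j,\qquad\|z_i\|^2\asymp\|z_l\|^2+\sum_{j=i}^{l-1}\tau_j\quad(i\le l). \tag{11}$$

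*The last relation also holds with $\Pi z_i,\Pi z_l$ in place of $z_i,z_l$.*

*Proof.* By Lemma 4.1, $4\mathsf P\mathsf S\le4$ for every admissible shift. For the shift $\|A\|^2$ we have $\mathsf P\ge\|A^Tz\|^2/(2\|A\|^2)$ and $\mathsf S\ge\|Aq\|^2/2$. If $\lambda>0$, then for the shift $\lambda$ we have $\mathsf P\ge\|\Pi z\|^2/2$ and $\mathsf S\ge\lambda\|q\|^2/2$. This proves (10).

Subtracting $\tau_jAq_j$ lowers both $\|z_j\|^2$ and $\|\Pi z_j\|^2$ by

$$\tau_j\big(2z_j^TAq_j-\tau_j\|Aq_j\|^2\big)\in[\tau_j/2,\,2\tau_j].$$

Similarly, adding $A^Tz_j/\phi_j$ raises $\|q_{j-1}\|^2$ by an amount in $[1/(2\phi_j),\,2/\phi_j]$. The perturbations have norms at most $\delta_j^z\sqrt{\tau_j}$ and $\delta_j^q/\psi_j$. Lemma 4.2, applied forward to $z$ and $\Pi z$ and backward to $q$, gives (11). □

### 4.3 The size of the defects

Fix a tolerance $0<\theta\le c_*$. We call step $k$ *regular* if

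$$(k+1)\varepsilon\le c_*\theta\qquad\text{and}\qquad\psi_j>\theta\|A\|\|z_j\|\quad(0\le j<k). \tag{12}$$

The second condition says that the usual least squares stopping test [15] has not been passed earlier. All steps before a regular step are regular.

**Lemma 4.4.** *If step $k$ is regular, then $c_j\ne0$ for $j<k$, and $\Delta_k\lesssim k\varepsilon/\theta$. In particular $\Delta_k\le1/200$. For $j<k$ we have $\psi_j\asymp\|A^Tz_j\|$, $\psi_j\lesssim\|A\|\sqrt{\tau_j}$, and*

$$\delta_j\lesssim\varepsilon\|A\|\Big(\frac{\|z_j\|}{\psi_j}+\sqrt{\tau_j\pi_j}\Big). \tag{13}$$

*Proof.* The relation $\psi_j\asymp\|A^Tz_j\|$ follows from (8) and (12). For the rest we use induction. Suppose that $j<k$, that $\Delta_j\le1/200$, and that (13) holds for smaller indices. By (11) and (12),

$$\|z_j\|^2\pi_j\lesssim\sum_{i\le j}\frac{\|z_i\|^2}{\phi_i}\le\frac{k}{\theta^2\|A\|^2}. \tag{14}$$

From (7) and (8) we obtain

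$$\delta_j^q\lesssim\varepsilon\|A\|\|z_j\|/\psi_j+\varepsilon\psi_j\sqrt{\pi_j}\lesssim\sqrt k\,\varepsilon/\theta\le c_*.$$

Thus Lemmas 4.1 and 4.3 apply to $(z_j,q_j)$. They give $\|Aq_j\|\ge1/(2\|z_j\|)$, whereas

$$\|c_j/\phi_j-Aq_j\|\le\varepsilon\|A\|\|q_j\|\lesssim c_*/\|z_j\|$$

by (14). It follows that $c_j\neq0$, that $\tau_j\|Aq_j\|^2\asymp1$, and that $\tau_j\lesssim\|z_j\|^2$. Now (10) gives $\psi_j\lesssim\|A\|\sqrt{\tau_j}$. With this inequality, (7), (8) and the bound for $\delta_j^q$ imply (13).

By (14), the right side of (13) is $\lesssim c_*$. Hence $\Delta_{j+1}\le1/100$, and (11) is available up to $z_{j+1}$. It gives

$$\sum_{i\le j}\tau_i\pi_i=\sum_{l\le j}\frac1{\phi_l}\sum_{i=l}^j\tau_i\lesssim\sum_{l\le j}\frac{\|z_l\|^2}{\phi_l}\le\frac k{\theta^2\|A\|^2}.$$

Summing (13) and using the Cauchy–Schwarz inequality, we find $\Delta_{j+1}\lesssim k\varepsilon/\theta\le c_*$. So $\Delta_{j+1}\le1/200$, which completes the induction. □

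### 4.4 Convergence of the recursive residuals

**Lemma 4.5.** *If step $k\geq1$ is regular, every eigenvalue $\vartheta$ of $T_k$ satisfies $\lambda\lesssim\vartheta\lesssim\|A\|^2$. Consequently, for an absolute constant $C$,*

$$\rho_j\lesssim\kappa\|A\|\|b\|\exp\big(-j/(C\kappa)\big)\qquad(j<k). \tag{15}$$

*Proof.* By (10), both $\psi_j$ and, if $j+1<k$, $\psi_{j+1}$ are $\lesssim\|A\|\sqrt{\tau_j}$. The upper bound follows from (5).

For the lower bound, let $\lambda>0$ and put $R_j=\sum_{i=j}^{k-1}\tau_i$. By (10) and (11),

$$D:=\max_{j<k}\pi_jR_j\lesssim1/\lambda.$$

We apply the discrete form of Muckenhoupt's argument for Hardy's inequality [13]. Let $d_i=\psi_ia_i-\psi_{i+1}a_{i+1}$. Telescoping gives

$$\sum_{i\ge j}\tau_iR_i^{-1/2}\le2R_j^{1/2},\qquad\sum_{j\le i}\phi_j^{-1}R_j^{1/2}\le D^{1/2}\sum_{j\le i}\phi_j^{-1}\pi_j^{-1/2}\le2(D\pi_i)^{1/2}.$$

Therefore, by the Cauchy–Schwarz inequality,

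$$\|a\|^2=\sum_j\frac1{\phi_j}\Big(\sum_{i\ge j}d_i\Big)^2\le2\sum_i\frac{d_i^2R_i^{1/2}}{\tau_i}\sum_{j\le i}\frac{R_j^{1/2}}{\phi_j}\le4D\,a^TT_ka.$$

The condition number $\chi$ of $T_k+\sigma I$ is thus $\lesssim\kappa^2$. The classical Chebyshev estimate bounds the $j$th relative residual of exact CG by $2\sqrt\chi\,\big((\sqrt\chi-1)/(\sqrt\chi+1)\big)^j$. Lemma 3.1(c) now gives (15). □

## 5 The effect of Lanczos errors on the shifted problems

In this section, step $k$ is regular and $\theta\kappa\le c_*$. In particular $(k+1)\varepsilon\kappa\le c_*$. We write $\Delta=\Delta_k$, and unspecified sums run over $0\le j<k$.

The residual $z^\sigma$ will be approximated by the convex combination

$$\tilde z=\sigma\sum y_jz_j+g_{k-1}z_k.$$

Summation by parts in (4) and (6) gives

$$\tilde z=b+\sum g_j(z_{j+1}-z_j),\qquad\sum g_j\tau_jq_j=\sum y_j(r_j+f_j^p).$$

Together with Lemma 3.1, this yields

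$$b-Ax_k-\tilde z=A\sum y_jf_j^p-\sum g_jh_j,\qquad A^T\tilde z-\sigma x_k=\frac{A^Tz_k}{\gamma_k}-\sigma\sum y_jf_j^r. \tag{16}$$

These identities split relation (24) of [5] into two parts, and the three sums correspond to the three error vectors introduced there. We measure them by

$$\xi=\|a^{(k)}\|=\Big(\sum Y_j^2/\phi_j\Big)^{1/2},\qquad\zeta=\Big(\|z_k\|^2+\sum W_j^2\tau_j\Big)^{1/2}.$$

For $\sigma=0$, the number $\xi$ is $\Theta_k\|x\|$, apart from the rounding of the $\beta_j$.

**Lemma 5.1.** *We have*

$$\sum y_j\|f_j^p\|\lesssim k\varepsilon\xi,\qquad\sum g_j\|h_j\|\lesssim k\varepsilon(\|b\|+\|A\|\xi),\qquad\sigma\sum y_j\|f_j^r\|\lesssim k\varepsilon\|A\|\zeta, \tag{17}$$

$$\sum\delta_j\sqrt{g_jY_j}\lesssim k\varepsilon(\kappa\zeta+\|A\|\xi). \tag{18}$$

*Proof.* Monotonicity of the weights gives

$$g_j\tau_j\le Y_j,\qquad Y_j\sqrt{\pi_j}\le\xi,\qquad\sigma Y_j\pi_j\le W_j,\qquad\sum_{i=j}^{k-1}g_i^2\tau_i\le g_jY_j. \tag{19}$$

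By (11), $\|z_j\|\lesssim\|b\|$. Since $W_j$ is nondecreasing, (11) also gives $\sigma y_j\|z_j\|\le W_j\|z_j\|\lesssim\zeta$. Inserting these estimates in (7) proves (17).

Next, $\tau_i\le2(g_i^2+W_i^2)\tau_i$, so (11) and (19) give $\|z_j\|\lesssim\zeta+\sqrt{g_jY_j}$. Also $\sigma y_j\le1$, and

$$\lambda Y_j\le\lambda\sum_{i=j}^{k-1}\tau_i\lesssim\lambda\|\Pi z_j\|^2\le\|A^Tz_j\|^2\lesssim\phi_j.$$

Thus $y_j\lesssim1/\mu$. From (13) we obtain

$$\delta_j\sqrt{g_jY_j}\lesssim\varepsilon\|A\|\big(\zeta\sqrt{y_j}+Y_j/\psi_j+Y_j\sqrt{\pi_j}\big)\lesssim\varepsilon(\kappa\zeta+\|A\|\xi).\qquad\square$$

It remains to compare $\xi$ with $\|x^\sigma\|$, and $\zeta$ with $\|z^\sigma\|$. The usual comparison uses the orthogonality of the $r_j$, which is not available.

### 5.1 Bounding $\xi$

Attach the weights $(g,Y)=(g_{j-1},Y_j)$ to the pair $(z_j,q_{j-1})$, and $(g,Y)=(g_j,Y_j)$ to the pair $(z_j,q_j)$. The product $gY$ does not increase along the iteration. Put

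$$\mathsf Q=\mathsf Pg^2-\mathsf BgY-\mathsf SY^2,\qquad\mathsf R=\mathsf Pg^2+\mathsf SY^2.$$

The number $\mathsf R$ is the length of the vector $(\mathsf Q+\mathsf BgY,\ 2gY\sqrt{\mathsf P\mathsf S})$. Hence

$$|\mathsf R-\Lambda gY|\le|\mathsf Q|. \tag{20}$$

At the initial pair, $\mathsf Q$ is the error of the Gauss quadrature approximation to $b^TAKb$. Strakoš and Tichý [18] showed that the corresponding identity for unshifted CG survives rounding errors. We need a one-sided estimate for every shift and every pair.

**Lemma 5.2.** *Every pair up to $(z_k,q_{k-1})$ satisfies $\mathsf Q\ge-8\Delta\,gY$.*

*Proof.* Follow the three stages in the proof of Lemma 4.1, and update the weights during stage (ii). By (4), this update is $g\mapsto g-\tau'Y$ in a $q$-step and $Y\mapsto Y-\tau g$ in a $z$-step. Substitution in (9) shows that stage (ii) preserves $\mathsf Q$.

The changes of $\mathsf B$ in stages (i) and (iii) alter $\mathsf Q$ by at most $4.1\,\delta\,(gY)_{\rm old}$. In stage (iii) of a $z$-step, $\mathsf P$ changes by at most

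$$\delta\sqrt\tau\big(2\sqrt{\mathsf P_{\rm new}}+\delta\sqrt\tau\big)\le\delta\big(\mathsf P_{\rm new}+(1+\delta)\tau\big),$$

and $g^2\tau\le(gY)_{\rm old}$. In a $q$-step the same estimates hold with $\mathsf S,\tau',Y^2$ in place of $\mathsf P,\tau,g^2$. Either change alters $\mathsf Q$ by at most $\delta\big(\mathsf R_{\rm new}+(1+\delta)(gY)_{\rm old}\big)$. By (20),

$$|\mathsf Q_{\rm old}-\mathsf Q_{\rm new}|\le\delta\big(|\mathsf Q_{\rm new}|+7(gY)_{\rm old}\big).$$

For $\mathsf Q^-=\max\{-\mathsf Q,0\}$ this implies

$$\mathsf Q^-_{\rm old}\le(1+\delta)\mathsf Q^-_{\rm new}+7\delta(gY)_{\rm old}.$$

At the last pair $Y=0$, so $\mathsf Q^-=0$. Backward induction gives $\mathsf Q^-\le7\Delta\exp(\Delta)\,gY\le8\Delta\,gY$. □

The next argument is modeled on the monotonicity of the Euclidean error in exact CG [10, Theorem 6.3]. Put

$$X=\|x^\sigma\|+k\varepsilon\|K\|\|b\|,$$

and note that $\|A\|X\le s$.

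**Lemma 5.3.** *We have*

$$\xi\le2\|x^\sigma\|+Ck\varepsilon\|K\|\|b\|\lesssim X,\qquad\Big\|\sum_{i\le j}y_ir_i\Big\|\lesssim X\quad(j<k).$$

*Proof.* Attach to each pair the vector $u=K(gz-YAq)$. Initially $u=x^\sigma$. Since $K(AA^T+\sigma I)=A^T$, a $q$-step changes $u$ by

$$-y_jA^Tz_j-y_jKAf_j.$$

A $z$-step changes it by $g_jKh_j$.

At a pair of the first kind, $z^TAu=g\mathsf P-Y\mathsf M$. Subtracting $y_jA^Tz_j$ therefore lowers $\|u\|^2$ by

$$y_j(2g\mathsf P-Y\mathsf B-eY)=y_j\Big(\frac{\mathsf Q+\mathsf R}g-eY\Big)\ge(1-24\Delta)\frac{Y_j^2}{\phi_j}.$$

Here we used $\mathsf Q+\mathsf R\ge\Lambda gY-2\mathsf Q^-$, Lemma 4.1 and Lemma 5.2.

We have $y_j\|KAf_j\|\le\delta_j\xi$. By (17), the remaining moves thus have total length at most

$$L=\Delta\xi+Ck\varepsilon\|K\|(\|b\|+\|A\|\xi).$$

Lemma 4.2 gives $\sqrt{1-24\Delta}\,\xi\le\|x^\sigma\|+L$. Since $\Delta\le1/200$ and $k\varepsilon\kappa\le c_*$, the terms with $\xi$ on the right can be absorbed. This proves the first assertion, and shows that $L\lesssim X$.

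Every $u$ has norm at most $\|x^\sigma\|+L$. After the $q$-step with index $j$, the vector $x^\sigma-u$ differs from $\sum_{i\le j}y_iA^Tz_i$ by at most $L$. Finally, (12) gives $\sum y_i\|f_i^r\|\le k\varepsilon\xi/\theta\le\xi$. The second assertion follows. □

### 5.2 Bounding $\zeta$

**Lemma 5.4.** *We have $\zeta\lesssim\|z^\sigma\|+k\varepsilon s+\|K\|\rho_k$.*

*Proof.* Attach to each pair the vector $v=z-A(u+Yq)$. It starts at $z^\sigma$ and ends at $z_k-AKz_k/\gamma_k$. A $q$-step changes it by $-\sigma y_jK^Tf_j$. A $z$-step changes it by

$$-W_j\tau_jAq_j+(I-g_jAK)h_j.$$

Consider the pair $(z_j,q_j)$ and drop the index $j$. We have $q^TA^Tv=z^TAq-g\mathsf M-Y\mathsf S$. Subtracting $W\tau Aq$ therefore lowers $\|v\|^2$ by

$$W\tau\Big(2z^TAq-g-(g\mathsf B+2Y\mathsf S)-(1+e)W\Big). \tag{21}$$

By (11) and (19), $Y\mathsf S\le\sigma Y\|q\|^2\lesssim W$. Lemma 5.2 gives

$$(g\mathsf B+2Y\mathsf S)^2=g^2\Lambda^2-4\mathsf S\mathsf Q\le g^2\Lambda^2+C\Delta gW,$$

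and hence $g\mathsf B+2Y\mathsf S\le g\Lambda+C\Delta W$.

By Lemma 4.1, $|z^TAq-1|\le3\Delta_{j+1}$ and $|\Lambda-1|\le7\Delta_{j+1}$. Using $g+W=1$ and $\Delta\lesssim c_*$, we see that (21) is at least

$$W_j\tau_j\big(W_j/2-13g_j\Delta_{j+1}\big)\ge\tfrac14W_j^2\tau_j-169\,g_j^2\tau_j\Delta_{j+1}^2.$$

To accommodate the negative term, append one coordinate to $v$. Just before the $z$-step with index $j$, let this coordinate equal

$$13\Big(\sum_{i=j}^{k-1}g_i^2\tau_i\Delta_{i+1}^2\Big)^{1/2}.$$

Updating it together with the subtraction above lowers the squared norm of the extended vector by at least $W_j^2\tau_j/4$. By Minkowski's inequality and (19), the initial value of the coordinate is at most $13\sum\delta_j\sqrt{g_jY_j}$.

Lemma 4.2 now yields

$$\zeta\lesssim\|z^\sigma\|+\frac{\|AKz_k\|}{\gamma_k}+\sum\delta_j\sqrt{g_jY_j}+\sum\|h_j\|+\sigma\|K\|\sum y_j\|f_j\|.$$

Since $\|h_j\|\le\delta_j(g_j+W_j)\sqrt{\tau_j}$, we have $\sum\|h_j\|\le\sum\delta_j\sqrt{g_jY_j}+\Delta\zeta$. By (17), the last term is $\lesssim k\varepsilon(\kappa\zeta+\|A\|\xi)$. By (8) and $AK=K^TA^T$, the second term is $\lesssim\|K\|\rho_k+\varepsilon\kappa\zeta$. Using (18) and $\|A\|\xi\lesssim s$, we arrive at

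$$\zeta\lesssim\|z^\sigma\|+\|K\|\rho_k+k\varepsilon s+\big(\Delta+(k+1)\varepsilon\kappa\big)\zeta.$$

The coefficient of $\zeta$ on the right is $\lesssim c_*$, so that term can be absorbed. □

## 6 The inversion part in computer arithmetic

The scalar recurrences are a scaled form of the differential stationary qd transformation, whose mixed relative stability is shown in [4]. We need a bound on the *sum* of their relative errors. Put

$$\omega_j=\varepsilon+|\log(\hat\ell_j/\ell_j)|.$$

**Lemma 6.1.** *If $l$ steps are completed without breakdown and $l\varepsilon\le c_*$, then $\sum_{j<l}\omega_j\lesssim l\varepsilon$. In particular, $\hat\gamma_j\asymp\gamma_j$ for $j\le l$.*

*Proof.* The case $\sigma=0$ is immediate, so let $\sigma>0$. Write $\operatorname{dist}(t,t')=|\log(t/t')|$. The functions $F(t)=1+\alpha_jt$ and $G(t)=t/F(t)$ are increasing, and their product is $t$. Hence

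$$\operatorname{dist}(\hat t_j,t_j)=\operatorname{dist}\big(F(\hat t_j),F(t_j)\big)+\operatorname{dist}\big(G(\hat t_j),G(t_j)\big).$$

The map $t\mapsto\sigma+\beta_jt$ does not increase this distance. All operands in the scalar recurrences are nonnegative, so rounding contributes at most $C\varepsilon$. Thus

$$\operatorname{dist}(\hat t_{j+1},t_{j+1})+\operatorname{dist}(\hat\ell_j,\ell_j)\le\operatorname{dist}(\hat t_j,t_j)+C\varepsilon.$$

Sum over $j$. □

**Lemma 6.2.** *If step $k$ is regular and $\theta\kappa\le c_*$, then $\|\hat x_k-x_k\|\lesssim k\varepsilon X$ and $\|\hat x_k\|\lesssim X$.*

*Proof.* The computed directions satisfy $\hat p_0=r_0$ and

$$\hat p_j=r_j+d_j+(\beta_{j-1}/\ell_{j-1})\hat p_{j-1},\qquad\|d_j\|\lesssim\omega_{j-1}(\|r_j\|+\|\hat p_j\|).$$

Put $d_0=0$ and $x_l'=\sum_{j<l}(\alpha_j/\gamma_{j+1})\hat p_j$. Then $\hat p_j$ and $x'_j$ are the exact output of the inversion part for the vectors $r_j+d_j$, so Lemma 3.1 applies to them.

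Let $D=\sum_{j<k}y_j^{(k)}\|d_j\|$. Lemma 3.1, together with Lemma 5.3 for all steps up to $k$, gives for $l\le k$ and $j<k$

$$\|x_l'-x_l\|\le D,\qquad\|x_l'\|\lesssim X+D,\qquad y_j^{(k)}\|\hat p_j\|\lesssim X+D.$$

Also $y_j^{(k)}\|r_j\|\lesssim\xi\lesssim X$. By Lemma 6.1, $D\lesssim k\varepsilon(X+D)$. Hence $D\lesssim k\varepsilon X$ and $\|x_l'\|\lesssim X$.

Now put $\chi_j=\gamma_j/\hat\gamma_j$. Then $\chi_0=1$ and $|\chi_{j+1}-\chi_j|\lesssim\omega_j$. The vector $\hat x_{j+1}$ equals $\hat x_j+\chi_{j+1}(x'_{j+1}-x'_j)$, up to an error $\lesssim\varepsilon(\|\hat x_j\|+X)$. Therefore

$$\|\hat x_{j+1}-\chi_{j+1}x'_{j+1}\|\le(1+C\varepsilon)\|\hat x_j-\chi_jx'_j\|+C\omega_jX.$$

By Lemma 6.1, $\|\hat x_k-x_k'\|\lesssim k\varepsilon X$. Both assertions follow. □

## 7 The attainable accuracy

### 7.1 The error in a regular step

We can now extend Proposition 2.1 to general shifts.

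**Theorem 7.1.** *Let $\sigma\ge0$, $\mu>0$ and $\theta\kappa\le c_*$. Let step $k$ be regular, and put $\eta=(k+1)\varepsilon$. Then*

$$\|x^\sigma-\hat x_k\|\lesssim\eta\|K\|s+\frac{\rho_k+\eta\|A\|(\|z^\sigma\|+\eta s)}\mu,$$

$$\|A(x^\sigma-\hat x_k)\|\lesssim\eta s+\|K\|\big(\rho_k+\eta\|A\|\|z^\sigma\|\big).$$

*If $\sigma=0$, then moreover*

$$\|x-\hat x_k\|\le\|A^\dagger\|\big(\|z_k-z\|+C\eta s\big),\qquad\|A(x-\hat x_k)\|\le\|z_k-z\|+C\eta s. \tag{22}$$

*Proof.* Define

$$f'=b-A\hat x_k-\tilde z,\qquad f''=A^T\tilde z-\sigma\hat x_k.$$

By (16), (17) and Lemmas 5.3 and 6.2, $\|f'\|\lesssim\eta s$. The same estimates and (8) give

$$\|f''\|\lesssim\rho_k+\eta\|A\|\zeta+\eta\sigma X.$$

We have $\sigma X\le\|A\|(\|z^\sigma\|+\eta s)$. Inserting Lemma 5.4 and using $\eta\|A\|\|K\|\le1$, we find

$$\|f'\|\lesssim\eta s,\qquad\|f''\|\lesssim\rho_k+\eta\|A\|(\|z^\sigma\|+\eta s). \tag{23}$$

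The first two bounds follow from the identity

$$x^\sigma-\hat x_k=Kf'+(A^TA+\sigma I)^{-1}f''. \tag{24}$$

For $\sigma=0$ we have $\tilde z=z_k$, so $f''=A^T(z_k-z)$. Then (24) gives (22). □

Under hypothesis (3), the bound (22) has the form of Proposition 2.1, with $k^{3/2}\Theta_k$ replaced by a constant multiple of $k+1$. It includes the inversion part and has no unspecified higher-order term. It is restricted to regular steps with $\theta\kappa\le c_*$, and our $\varepsilon$ also covers norms and products with $A^T$.

The term with $\|A\|\|z^\sigma\|/\mu$ cannot be omitted from a bound that holds without (3). Take

$$A=\begin{pmatrix}1&0\\0&a\\0&\varepsilon\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\1\end{pmatrix},\qquad a^2+\varepsilon^2\le1.$$

The error model allows every product to ignore the entry $\varepsilon$, with all other operations exact. Then $r_1=0$, and both iterates have second component zero. The second component of $x^\sigma$ is $\varepsilon/\mu$, which is at least $\varepsilon\|A\|\|z^\sigma\|/(\sqrt2\,\mu)$. For $\sigma=0$ and $\varepsilon\kappa^2\le1$, we get $\|z_1-z\|=\varepsilon\kappa$ and $\|x\|\le\sqrt2$. So the error model does not imply (3) with a constant $d$ independent of $\kappa$.

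### 7.2 The error at termination

For each shift, use the stopping test

$$\psi_k\le\theta\|A\|\big(\|z_k\|+\theta\hat\gamma_k\|b\|\big). \tag{25}$$

We suppose that it is evaluated exactly. An error of a factor two in its right side, for instance from an estimate of $\|A\|$, only changes the constants below.

**Theorem 7.2.** *There are absolute constants $c_*,C_*,C>0$ with the following property. Let $\sigma\ge0$, $\mu>0$ and $0<\theta\le c_*/\kappa$.*

(a) *Suppose that (25) is first passed in step $k$, and that $(k+1)\varepsilon\le c_*\theta$. Then, with $E$ as in (2),*

$$\|x^\sigma-\hat x_k\|\le C\theta E,\qquad\|A(x^\sigma-\hat x_k)\|\le C\theta\big(s+\|A\|\|K\|\|z^\sigma\|\big).$$

(b) *If in addition $m\ge n$, then $\hat x_k$ solves (1) exactly, with the same $\sigma$, for data $A+\delta A$ and $b+\delta b$ that satisfy*

$$\|\delta A\|\le C\theta\|A\|,\qquad\|\delta b\|\le C\theta\big(\|b\|+\|A\|\|x^\sigma\|\big).$$

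(c) *Let $N=\lceil C_*\kappa\log(1/\theta)\rceil$. If $(N+1)\varepsilon\le c_*\theta$, then (25) is passed in some step $k<N$, and no breakdown occurs before that step.*

*Proof.* (a) Step $k$ is regular, because the test failed in all earlier steps. By (25) and Lemma 6.1,

$$\rho_k\lesssim\theta\|A\|(\zeta+\theta\|b\|).$$

Insert this in Lemma 5.4. Since $\theta\kappa\le c_*$, the term with $\zeta$ can be absorbed, and $\zeta\lesssim\|z^\sigma\|+\theta s$. Hence

$$\rho_k\lesssim\theta\|A\|(\|z^\sigma\|+\theta s). \tag{26}$$

Now apply Theorem 7.1 with $\eta\le\theta$.

(b) We may assume $b\neq0$. We have $z^\sigma-\tilde z=f'-A(x^\sigma-\hat x_k)$. So (a) and $\theta\kappa\le c_*$ give $\|z^\sigma\|\lesssim\|\tilde z\|+\theta s$. By (23) and (26),

$$\|f''\|\lesssim\theta\|A\|(\|\tilde z\|+\theta s).$$

We construct a vector $z'$ with

$$\|z'-\tilde z\|\lesssim\theta s,\qquad\|A^Tz'-\sigma\hat x_k\|\lesssim\theta\|A\|\|z'\|. \tag{27}$$

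If $\|\tilde z\|\ge\theta s$, take $z'=\tilde z$. Otherwise $\|f''\|\lesssim\theta^2\|A\|s$, and there are two cases.

- If some unit vector $w$ has $\|A^Tw\|\le\theta\|A\|$, take $z'=\tilde z+2\theta s\,w$. Then $\|z'\|\ge\theta s$, and (27) holds.
- If there is no such vector, then $m=n$ and $\|A^{-1}\|\le1/(\theta\|A\|)$. Take $z'=\tilde z-A^{-T}f''$, for which $A^Tz'=\sigma\hat x_k$.

Now use a rank-one perturbation, as in [16]:

$$\delta A=-\frac{z'(A^Tz'-\sigma\hat x_k)^T}{\|z'\|^2},\qquad\delta b=z'+(A+\delta A)\hat x_k-b,$$

with $\delta A=0$ if $z'=0$. The residual for the perturbed data is $z'$, and $(A+\delta A)^Tz'=\sigma\hat x_k$. The bounds follow from (23), (27) and $\|A\|\|\hat x_k\|\lesssim s$.

(c) Lemma 4.4 excludes breakdown in the first $N$ steps for as long as the test fails. Suppose that it fails for all $j<N$. Then $b\ne0$, step $N$ is regular, and $\rho_{N-1}\gtrsim\theta^2\|A\|\|b\|$. Since $\kappa\le c_*/\theta$, this contradicts (15) if $C_*$ is large enough. □

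If at most $N$ steps are allowed, the choice $\theta=(N+1)\varepsilon/c_*$ makes (a) available for all shifts with $\theta\kappa\le c_*$ that pass the test. If $\varepsilon\kappa^2\log(1/\varepsilon)$ and $\varepsilon$ are sufficiently small, a suitable constant multiple of $\varepsilon\kappa\log(1/\varepsilon)$ is a tolerance that also meets the condition in (c).

### 7.3 The error after termination

In the experiments of [5, Section 7], the multishift iterates for large shifts keep their accuracy when the iteration is continued. The next result bounds the possible loss. The later steps need not be regular.

**Theorem 7.3.** *Let $\sigma>0$, and let the hypotheses of Theorem 7.2(a) hold. If the algorithm continues without breakdown to a step $l\ge k$ with $l\varepsilon\le c_*$, then*

$$\|x^\sigma-\hat x_l\|\le C\Big(\frac\mu\sigma\sqrt{l+1}\,\theta+l\varepsilon\Big)E.$$

*For $\sigma\ge\lambda$, the factor $\mu/\sigma$ is at most $2$.*

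*Proof.* Let $l>k$. Since $T_l$ is positive definite, Lemma 3.1(c) gives

$$\|a^{(l)}-a^{(k)}\|\le\rho_k/\sigma.$$

Let $\bar p_j$ be the scalar obtained from the exact recurrence for $\tilde p_j$ when each $r_i$ is replaced by $\psi_i$. We have

$$\|\hat p_j\|\le(1+C\omega_{j-1})\big(\|r_j\|+(\beta_{j-1}/\ell_{j-1})\|\hat p_{j-1}\|\big),$$

so $\|\hat p_j\|\lesssim\bar p_j$ by Lemma 6.1. Apply Lemma 3.1(b) to these scalars. The increments added to $\hat x_k$ then have total norm at most a constant times

$$\sum_{j=k}^{l-1}\frac{\alpha_j}{\gamma_{j+1}}\bar p_j=\sum_{i<l}\big(y_i^{(l)}-y_i^{(k)}\big)\psi_i\le\sqrt l\,\|a^{(l)}-a^{(k)}\|.$$

Including the rounding errors of the additions, we obtain

$$\|\hat x_l-\hat x_k\|\lesssim\sqrt l\,\rho_k/\sigma+l\varepsilon\|\hat x_k\|.$$

By (26), $\rho_k\lesssim\theta\mu E$. By Lemma 6.2, $\|\hat x_k\|\lesssim X\lesssim\|K\|\|b\|\le E$. Combine these estimates with Theorem 7.2(a). □

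## 8 Summary and outlook

The error bound of van den Eshof and Sleijpen extends to every nonnegative shift with $\mu>0$, under the conditions $(k+1)\varepsilon\le c_*\theta$ and $\theta\kappa\le c_*$ and up to the step in which the stopping test is passed. In that range, the growth factor can be bounded and the inversion part can be included. The stopping test takes the place of the assumption on the recursive residual. The analysis uses the positivity of the weights (4) and the near conservation of $\Lambda$, and it needs no global orthogonality.

Several questions remain. The bound on the number of steps requires $\varepsilon\kappa^2\log(1/\varepsilon)$ to be small, and it ignores the faster convergence that is typical of discrete ill-posed problems. A sharper count would widen the range in which Theorem 7.2 applies a priori. The estimate in Theorem 7.3 deteriorates for $\sigma\ll\lambda$, and we do not know whether it is sharp there. Finally, we have not optimized the absolute constants, which would be necessary for a certified choice of $\theta$.
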